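# FRI-TEM Without the Zero Frequency: The Firing Rate Needed for Signed Pulse Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—An integrate-and-fire time encoding machine (IF-TEM) recovers a periodic stream of $L$ pulses from $2L+2$ firings. Removing the zero frequency from the sampling kernel has been proposed for noise robustness, but the known off-grid guarantee then requires $4L+2$ firings. We determine how much of this doubling is unavoidable when every stream with real amplitudes of either sign must be recovered. The kernel may be replaced by any continuous time-invariant system with zero-mean output. With an integer number $N\ge3$ of firings per period, recovery is impossible unless $L<(N/q)\lceil q/4\rceil$ for every prime power $q\ge3$ dividing $N$. If the pulse spectrum does not vanish in the relevant band and nonlinear systems are allowed, this condition is also sufficient, apart from 18 pairs $(N,L)$ that we leave undecided. The smallest such $N$ is $4L-(8+o(1))L/\ln L$. The converse extends to all continuous time-invariant encoders that reset at each firing and have a slightly uncertain idle rate, even if they pass the zero frequency. For nonperiodic streams with at most $L$ pulses per window of length $T$, the exact threshold is $4L/T$, twice the rate of innovation.

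## I. Introduction

A stream of $L$ scaled and delayed copies of a known pulse has $2L$ degrees of freedom. Such finite-rate-of-innovation (FRI) signals can be acquired with about $2L$ samples, whatever the bandwidth of the pulse [2]. Time encoding machines [3] replace clocked amplitude samples by the instants at which a threshold is reached. Since each firing costs energy, one would like them to fire at the rate of innovation.

Alexandru and Dragotti [4] and Florescu [5] recover separated pulses one at a time from IF-TEM outputs. Rudresh et al. [6] introduced a Fourier-domain method that needs no separation. Naaman, Mulleti, and Eldar [1] and Kamath et al. [7] proved that it succeeds with $2L+2$ firings.

Naaman et al. [1] also found that reconstruction is less sensitive to noise when the kernel rejects the zero frequency (DC). Their off-grid guarantee then requires $4L+2$ firings, as does the guarantee behind the later hardware prototype [8]. This count comes from one particular kernel, together with a decoder that needs $2L$ consecutive Fourier coefficients. Only one real number has been discarded, so it is natural to expect that a better kernel, or a nonlinear circuit, would bring the count back to $2L+O(1)$. We know of no earlier bound that excludes this.

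We show that no such design exists, and we find the best possible count. For $N\ge3$, define
$$\Lambda(N)=\min\Big\{\frac Nq\Big\lceil\frac q4\Big\rceil:\ q\ge3\text{ is a prime power dividing }N\Big\}.\tag{1}$$
All our results concern exact recovery of *every* stream with real amplitudes of either sign. The constructions assume that the pulse spectrum does not vanish in the band they use.

1. With any continuous, time-invariant, DC-free front end, $N$ firings per period fail if $L\ge\Lambda(N)$. A nonnegative stream and a nonpositive stream then produce identical firings. If $L<\Lambda(N)$, a suitable front end, possibly nonlinear, succeeds. The latter statement excludes 18 pairs, all with $N\le1170$ (Theorem 1).
2. The least integer count is $4L-(8+o(1))L/\ln L$ (Theorem 2). The count in [1] is therefore asymptotically optimal.
3. An unknown offset has the same cost as removing DC. The converse holds for every continuous time-invariant encoder that resets at each firing, if its idle rate ranges over an interval around $N/T$ (Theorem 3). This includes leaky and refractory machines with arbitrary kernels. Approximate encoding under parameter uncertainty is studied in [9].
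4. For nonperiodic streams with at most $L$ pulses per window of length $T$, DC-free encoding at a real firing rate $F_R$ is possible if and only if $F_R>4L/T$ (Theorem 4).

The converse rests on a Borsuk–Ulam theorem for cyclic groups. The prime case is classical [10]. For higher prime powers, general bounds such as [11] do not always reach the dimension we need. We instead combine the $K$-theoretic degree method [12] with the factorization of the central Gaussian binomial coefficient. The construction uses a degree-zero map of Conner and Floyd [13], and the technique of removing obstructions by composing with such maps [14]. The special role of prime powers goes back to Özaydin [15]. Borsuk–Ulam obstructions to embedding dynamical systems in shifts appear in [16].

Section II formulates the problem. Section III treats periodic signals, Section IV proves the converse in its general form, and Section V treats nonperiodic signals. Section VI concludes, and three proofs are deferred to the Appendix.

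## II. Problem Formulation and Preliminaries

### A. Time Encoding Machine

An IF-TEM has positive parameters $b,\kappa,\delta$ and an input with $|y(t)|\le c<b$. A *firing sequence* is an increasing sequence $(t_n)_{n\in\mathbb Z}$ with
$$\int_{t_n}^{t_{n+1}}(y(t)+b)\,dt=\kappa\delta.\tag{2}$$
The instant $t_0$ is arbitrary and reflects the initial state. If $y$ is periodic with zero mean, the average firing rate is $F_R=b/(\kappa\delta)$, independently of $y$.

### B. Problem Formulation

Let $h$ be a known real pulse, let $\omega_0=2\pi/T$, and consider
$$x(t)=\sum_{p\in\mathbb Z}\sum_{\ell=1}^La_\ell\,h(t-\tau_\ell-pT),\qquad a_\ell\in\mathbb R.$$
We describe $x$ by the measure $\mu$ on $\mathbb R/T\mathbb Z$ that has mass $a_\ell$ at $\tau_\ell$. We write $\|\mu\|$ for its total variation and set
$$\hat\mu[k]=\sum_\ell a_\ell e^{-jk\omega_0\tau_\ell}.$$
Fix $M>0$. Let $\mathcal M_L$ be the set of real measures with at most $L$ atoms and $\|\mu\|\le M$. It is compact under convergence of all the coefficients $\hat\mu[k]$. The measure of $x(\cdot+u)$ is denoted $S_u\mu$.

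A *front end* assigns to each $\mu\in\mathcal M_L$ a real $T$-periodic function $y_\mu$ such that:

- $|y_\mu|\le c<b$;
- $\mu\mapsto y_\mu$ is continuous into $L^1(0,T)$;
- $y_{S_u\mu}(t)=y_\mu(t+u)$.

It is *DC-free* if $\int_0^Ty_\mu=0$ for all $\mu$. Neither linearity nor causality is required. Every kernel $g$ with $\hat g(0)=0$ for which the periodization of $h*g$ is bounded gives an example, once its gain is small enough.

We say that *perfect recovery* holds if no two distinct signals share a firing sequence. A failure in this sense defeats every decoder, however long it observes. Knowing the initial state does not help, since we may shift both signals so that $t_0=0$.

The converses make no assumption on $h$. For the periodic constructions we assume, as in [1], that $\hat h(k\omega_0)\ne0$ for $1\le k\le2L$. We repeatedly use the Vandermonde fact that a measure with at most $m$ atoms is zero if $m$ consecutive Fourier coefficients vanish. Together with compactness, it shows that $\mu$ is a continuous function of the first $2L$ harmonics of $x$. Hence every front end can be regarded as acting on $x$.

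Our problem is to decide for which firing rates some DC-free front end achieves perfect recovery.

## III. DC-Free FRI-TEM: Sampling and Perfect Recovery

In this section $F_RT=N\ge3$ is an integer, so that $t_{n+N}=t_n+T$. Other rates are discussed in Section III-E.

### A. Fourier-Series Representation and Symmetry

Let $\chi^k$ denote $\mathbb C$ with the generator of $\mathbb Z_N$ acting by $e^{2\pi jk/N}$, and put $V_m=\chi^1\oplus\dots\oplus\chi^m$. A map is *equivariant* if it commutes with the group action. All maps below are continuous, and $S(V)$ denotes the unit sphere of $V$.

The generator acts on signals by $S_{T/N}$. Then
$$v(\mu)=(\hat\mu[1],\dots,\hat\mu[L])\in V_L$$
depends equivariantly on $\mu$.

Let $W_N$ be the space of real $N$-periodic sequences with zero sum. The generator acts on it by $(w_n)\mapsto(w_{n+1})$. The discrete Fourier transform (DFT) identifies $W_N$ with $\bigoplus_{1\le k<N/2}\chi^k$, plus one real coordinate $k=N/2$ when $N$ is even. Since $\Lambda(N)\le2N/5$, for $L<\Lambda(N)$ we may write
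$$W_N=V_L\oplus U,$$
where $U$ consists of the coordinates $L<k\le N/2$.

### B. Front-End Design

We store $v(\mu)$ in $V_L$ and hide the missing coefficient $\hat\mu[0]$ in $U$. This requires a carrier in $U$ that never vanishes. Time invariance forces the carrier to move with the signal.

Call $(N,L)$ *exceptional* if $10\mid N$ and $3N/10\le L<\Lambda(N)$. The only prime powers $q\ge3$ with $\lceil q/4\rceil/q>3/10$ are $3,5,9,13$. Hence there are exactly 18 exceptional pairs:
$$(10,3),\ (30,9),\ (90,27\text{–}29),\ (130,39),\ (390,117\text{–}119),\ (1170,351\text{–}359).$$

**Lemma 1.** *If $L<\Lambda(N)$ and $(N,L)$ is not exceptional, there is an equivariant map $s:S(V_L)\to U\setminus\{0\}$.*

*Proof.* See Appendix A. ∎

By polynomial approximation and averaging over the group, we may take $s$ to be a polynomial in $v,\bar v$ on the sphere. Extend it by $s(v)=|v|\,s(v/|v|)$ and $s(0)=0$. Define
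$$E(\mu)=\big(v(\mu),\ \hat\mu[0]\,s(v(\mu))\big)\in W_N.\tag{3}$$

This map is continuous and equivariant. It is also injective. Indeed, if $v(\mu)=0$ then $\mu=0$. Otherwise $s(v(\mu))\neq0$, so $E(\mu)$ determines $\hat\mu[0]$. It then determines $\hat\mu[k]$ for all $|k|\le L$, and hence $\mu$.

Let $E(\mu)_n$ be the $n$th entry of $E(\mu)$ as a sequence. The function $\varphi_\mu(u)=E(S_u\mu)_0$ is a trigonometric polynomial in $u$, because $|v(S_u\mu)|$ does not depend on $u$. Its degree is at most some $K$ independent of $\mu$, and its coefficients are continuous in $\mu$. Choose $\epsilon>0$ with $|\epsilon\varphi_\mu'|\le1/4$ for all $\mu$, and set
$$\psi_\mu(u)=u+\epsilon\varphi_\mu(u),\qquad\theta_\mu=\psi_\mu^{-1},\qquad y_\mu=b\,(\theta_\mu'-1).\tag{4}$$

Then $|y_\mu|\le b/3$, and $y_\mu$ depends continuously on $\mu$. It has zero mean because $\theta_\mu(t+T)=\theta_\mu(t)+T$. Time invariance follows from $\psi_{S_a\mu}(u)=\psi_\mu(u+a)-a$. Thus (4) defines a DC-free front end.

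### C. FRI TEM Sampling

For this front end, (2) reads $\theta_\mu(t_{n+1})-\theta_\mu(t_n)=T/N$. With $u=\theta_\mu(t_0)$, equivariance gives
$$t_n=u+\frac{nT}N+\epsilon\,E(S_u\mu)_n.\tag{5}$$
The last term sums to zero over a period, so the firings reveal $u$. The signal is then obtained as follows.

**Algorithm 1.** *Input: consecutive firings $t_0,\dots,t_{N-1}$.*

1. Compute $u=\frac1N\sum_n(t_n-nT/N)$, and obtain $E(S_u\mu)$ from (5).
2. Take its DFT and read off $v=v(S_u\mu)$. If $v=0$, output zero.
3. The remaining coordinates equal $\hat\mu[0]s(v)$. Solve for $\hat\mu[0]$.
4. Recover $S_u\mu$ by the annihilating filter [2], and undo the shift.

If $N>4L$, the linear kernel of [1], which passes $1\le|k|\le2L$, is already enough. The argument is that of [1], [8]. If two signals share a firing sequence, the primitive of $y_\mu-y_{\mu'}$ takes the same value at $N>4L$ points of a period. It is a trigonometric polynomial of degree at most $2L$, so it is constant. Thus $\hat\mu[k]=\hat\mu'[k]$ for $1\le k\le2L$, and $\mu=\mu'$.

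### D. Recovery Guarantees

We can now state the main result.

**Theorem 1.** *Let $L\ge1$, and let $bT/(\kappa\delta)=N\ge3$ be an integer.*

*(a) If $L\ge\Lambda(N)$, then for every DC-free front end there are $\mu\ge0\ge\mu'$ in $\mathcal M_L$, with $\|\mu\|+\|\mu'\|=M$, that share a firing sequence.*

*(b) Suppose that $L<\Lambda(N)$, that $(N,L)$ is not exceptional, and that $\hat h(k\omega_0)\neq0$ for $1\le k\le 2L$. Then some DC-free front end achieves perfect recovery from any $N$ consecutive firings. It can be taken linear if $N>4L$.*

*Proof.* Part (b) was shown above. Part (a) is proved in Section IV-A. ∎

When $N$ is a prime power or a multiple of four, $L<\Lambda(N)$ is equivalent to $N>4L$. For these $N$, no linear or nonlinear front end improves on the kernel of [1].

### E. IF-TEM Parameter Selection

The number of pulses that can be encoded is not monotone in $N$. Fifteen firings can encode four pulses, while sixteen cannot.

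| Firings per period $N$ | 15 | 16 | 17 | 195 | 196 | 585 | 588 |
|---|---|---|---|---|---|---|---|
| Largest possible $L$ | 4 | 3 | 4 | 59 | 48 | 179 | 146 |

The best choices of $N$ are products of many small primes. Even these save only a vanishing fraction of the firings.

**Theorem 2.** *Let $N_*(L)$ be the least integer $N\ge3$ for which some DC-free front end achieves perfect recovery on $\mathcal M_L$, with $h$ as in Theorem 1(b). As $L\to\infty$,*
$$N_*(L)=4L-(8+o(1))\frac L{\ln L}.$$

*Proof.* See Appendix B. ∎

Theorem 1 also decides perfect recovery when $F_RT=N/P$ in lowest terms, with $N\ge3$. Keeping every $P$th term of a shared sequence at rate $N/T$ gives a shared sequence at rate $F_R$. Conversely, if $(t_n)$ is shared at rate $F_R$, the periodic primitive of $y_\mu-y_{\mu'}$ is constant on $\{t_n\}+T\mathbb Z$. This set is then a shared sequence at rate $N/T$. What matters is therefore the number $N$ of distinct firing phases.

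If $F_RT$ is irrational, the phases are dense. The linear kernel then succeeds if many periods may be observed. This option disappears for nonperiodic signals (Section V).

## IV. Robustness to Offset and Drift

### A. A Converse for All Reset Encoders

One might keep the zero frequency and treat the offset of the circuit as one more unknown. We show that this does not help.

A *reset encoder* is a continuous function $\Delta:\mathcal M_L\times[-1,1]\to(0,\infty)$, with the firing rule
$$t_{n+1}=t_n+\Delta(S_{t_n}\mu,\beta).\tag{6}$$
The waiting time is thus an arbitrary continuous function of the signal as seen from the last firing. The constant $\beta$ is unknown to the decoder. It may represent, after scaling, an error in the bias, the threshold, or the time base.

An IF-TEM with any front end has this form. So do machines with leakage or a refractory period, provided that their firing time is continuous in the input.

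**Theorem 3.** *Let $N\ge3$, $L\ge\Lambda(N)$, and $0<M_0\le M$. Suppose that*
$$\Delta(\mu,-1)<T/N<\Delta(\mu,1)\qquad\text{whenever }\|\mu\|\le M_0.\tag{7}$$
*Then there are $\mu\ge0\ge\mu'$ in $\mathcal M_L$ with $\|\mu\|+\|\mu'\|=M_0$, and $\beta,\beta'\in[-1,1]$, such that $(\mu,\beta)$ and $(\mu',\beta')$ share a firing sequence. This sequence satisfies $t_{n+N}=t_n+T$.*

If (7) holds at $\mu=0$, it holds for some $M_0>0$ by continuity. Hence any uncertainty of the idle rate around $N/T$, however small, rules out perfect recovery.

The proof uses two tools. The first is Carathéodory's theorem [17, Sec. 4.1]: every vector in $\mathbb C^m$ equals $(\hat\mu[1],\dots,\hat\mu[m])$ for exactly one nonnegative measure with at most $m$ atoms. This correspondence is a homeomorphism. Indeed, it is continuous and positively homogeneous, and it does not vanish on the compact set $\|\mu\|=1$, so it is proper.

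The second tool is the following lemma, in which $V^+$ denotes the one-point compactification of $V$.

**Lemma 2.** *Let $q\ge3$ be a prime power, let $m=\lceil q/4\rceil$, and let $C$ be a finite-dimensional real representation of $\mathbb Z_q$. No equivariant map*
$$(V_m\oplus V_m\oplus C)^+\to(W_q\oplus C)^+$$
*that preserves $\infty$ has degree one on the set of $\mathbb Z_q$-fixed points.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.* Let $q$ attain the minimum in (1), and let $m=\lceil q/4\rceil$. We use only signals of period $qT/N$ with at most $m$ pulses in each such period. They have at most $Nm/q\le L$ pulses per period $T$. Rescale time so that $qT/N=1$.

Let $\mathcal D$ be the set of tuples $(\mu,\mu',w,\beta,\beta')$ such that:

- $\mu\ge0\ge\mu'$ are signals of this kind, with $\|\mu\|+\|\mu'\|\le M_0$;
- $w\in W_q$ and $w_n\ge-1/q$ for all $n$;
- $\beta,\beta'\in[-1,1]$.

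By Carathéodory's theorem, $\mathcal D$ is an invariant subset of $V_m\oplus V_m\oplus C$, where $C=W_q\oplus\mathbb R^2$. It is the unit ball of a continuous, positively homogeneous function that is positive away from zero.

Let $d\in W_q$ be the unique solution of $d_{n+1}-d_n=w_n$, and put $t_n=n/q+d_n$. Define
$$\Delta_n=\Delta(S_{t_n}\mu,\beta),\qquad\sigma=\sum_{n=0}^{q-1}\Delta_n,$$
and define $\Delta_n',\sigma'$ in the same way from $(\mu',\beta')$. Consider
$$\Gamma=\Big(\big(\tfrac{\Delta_n}\sigma-\tfrac{\Delta_n'}{\sigma'}\big)_n,\ \big(t_{n+1}-t_n-\tfrac{\Delta_n}\sigma\big)_n,\ \sigma-1,\ \sigma'-1\Big)\in W_q\oplus C.$$
The generator replaces $\mu$ by $S_{1/q}\mu$ and $t_n$ by $t_{n+1}-1/q$. It therefore replaces $\Delta_n$ by $\Delta_{n+1}$, and $\Gamma$ is equivariant.

If $w_n=-1/q$ for some $n$, then $t_{n+1}=t_n$, and the second component of $\Gamma$ is nonzero. If $\beta=\pm1$, then $\sigma-1$ has the sign of $\beta$ by (7). The same holds for $\beta'$.

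Suppose that $\Gamma$ also has no zero with $\|\mu\|+\|\mu'\|=M_0$. Then it has no zero on $\partial\mathcal D$. Its positively homogeneous extension from $\partial\mathcal D$ is proper, so it extends to the one-point compactifications. The fixed points in $\mathcal D$ form the square $\mu=\mu'=0$, $w=0$. On the boundary of this square, the sign conditions show that $\Gamma$ is linearly homotopic to the identity without vanishing. Its degree there is one, which contradicts Lemma 2.

Hence $\Gamma$ has a zero with $\|\mu\|+\|\mu'\|=M_0$. At this zero, $\sigma=\sigma'=1$ and $t_{n+1}-t_n=\Delta_n=\Delta'_n$ for all $n$. ∎

*Proof of Theorem 1(a).* Introduce an artificial threshold drift by defining $\Delta(\mu,\beta)$ through
$$\int_0^{\Delta(\mu,\beta)}(y_\mu+b)\,dt=\kappa\delta e^{\gamma\beta}.$$
Since $b-c\le y_\mu+b\le b+c$, the function $\Delta$ is continuous. It satisfies (7) with $M_0=M$ when $\gamma$ is large. Apply Theorem 3, and sum the firing equations over one period. Because $y_\mu$ has zero mean, we obtain $bT=N\kappa\delta e^{\gamma\beta}$. Thus $\beta=0$, and likewise $\beta'=0$. ∎

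### B. Recovery Under an Unknown Offset

The condition in Theorem 3 is sharp outside the exceptional pairs.

**Proposition 1.** *Under the assumptions of Theorem 1(b), the front end (4) achieves perfect recovery when the bias is $b+\beta$, with $\beta$ unknown and $|\beta|$ below a sufficiently small constant.*

*Proof.* The average firing rate determines $\beta$. Two signals that share a firing sequence therefore have the same $\beta$, and the case $\beta=0$ was settled in Section III-C.

For small $\beta\ne0$, the number $N(1+\beta/b)$ is irrational or has reduced numerator greater than $2K$. The shared sequence then has more than $2K$ distinct phases. On this sequence $\theta_\mu-\theta_{\mu'}$ equals a constant $a$. Hence the trigonometric polynomial $\psi_\mu(u)-\psi_{\mu'}(u-a)$, of degree at most $K$, has more than $2K$ zeros per period and vanishes identically. The two signals then share a firing sequence for $\beta=0$ as well, so they are equal. ∎

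### C. Role of the Assumptions

Both signs are needed. If all amplitudes are known to be positive, Carathéodory's theorem shows that the harmonics $1,\dots,L$ determine the signal. There is then no doubling.

It also matters that the same firing rule is used after every firing. Consider a machine with one bit of memory and thresholds $\delta\pm(-1)^n\vartheta_\mu$, where
$$\vartheta_\mu=\delta\,\frac{2M+\hat\mu[0]}{4M}\in[\delta/4,3\delta/4].$$
Let its kernel pass $1\le|k|\le L$, and let $N=2L+2$. If two signals share a firing sequence, the integrals of $y_\mu-y_{\mu'}$ between firings equal $\pm\kappa(-1)^n(\vartheta_\mu\pm\vartheta_{\mu'})$. A trigonometric polynomial of degree $L$ cannot change sign $2L+2$ times per period, so these integrals vanish. Thus $\vartheta_\mu=\vartheta_{\mu'}$ and $y_\mu=y_{\mu'}$, which gives $\mu=\mu'$. This machine has a constant firing rate, but it needs a separate DC path to its threshold.

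## V. Reconstruction of Nonperiodic FRI Signals

Let $\mathcal S$ be the class of streams $\sum_\ell a_\ell h(t-\tau_\ell)$ on $\mathbb R$ that have $|a_\ell|\le M$ and at most $L$ delays in every half-open interval of length $T$. No separation is assumed, and the rate of innovation is at most $2L/T$. For the converse, we ask only that a front end or reset encoder on $\mathcal S$ satisfy our earlier definitions on the periodic members of $\mathcal S$, for each period.

**Theorem 4.**

*(a) Let $0<F_R\le4L/T$. No DC-free front end followed by an IF-TEM of rate $F_R$ achieves perfect recovery on $\mathcal S$. Neither does any reset encoder with $\Delta(0,-1)<1/F_R<\Delta(0,1)$ and unknown $\beta$.*

*(b) Let $F_R>4L/T$. Assume that $h\in L^1(\mathbb R)$ and $\hat h(\omega)\ne0$ for $0<\omega\le4\pi L/T$. Then a linear kernel with $\hat g(0)=0$ achieves perfect recovery on $\mathcal S$, even with a sufficiently small unknown offset in the bias.*

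*Proof.* (a) Every uniform comb with spacing $4/F_R\ge T/L$ and amplitude in $[-M,M]$ belongs to $\mathcal S$. Since $\Lambda(4)=1$, Theorems 1(a) and 3 apply to these combs, with one pulse and four firings per period.

(b) Choose $\Omega$ with $4\pi L/T<\Omega<\pi F_R$ such that $\hat h\neq0$ on $(0,\Omega)$. Let $g_0$ be a real even Schwartz function whose transform is positive on $(-\Omega,\Omega)$ and zero elsewhere. Put $g=g_0'$ and $k=h*g_0$. The functions $|k|*|\mu|$ and $|k'|*|\mu|$ are uniformly bounded on $\mathcal S$. We scale $g_0$ so that $c<b$.

Suppose that $\mu$ and $\mu'$ share a firing sequence, with offsets $\beta$ and $\beta'$. Summing (2) gives $(b+\beta)t_n=n\kappa\delta+O(1)$. Hence $\beta=\beta'$, and for small offsets the firings have density greater than $\Omega/\pi$.

Put $\nu=\mu-\mu'$. The function $f=k*\nu$ is bounded, has spectrum in $[-\Omega,\Omega]$, and takes the same value at all firings. By Jensen's formula, $f$ is constant.

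Let $\tau_0$ be an atom of $\nu$. The other atoms split into $2L$ sets, each with gaps at least $T$. We use Beurling's interpolation theorem [18]: on a separated set of upper uniform density less than $\alpha/\pi$, any bounded data are interpolated by a bounded function with spectrum in $[-\alpha,\alpha]$.

Take $\pi/T<\alpha<\Omega/(4L)$. For each of the $2L$ sets, choose such a function that vanishes on the set and equals one at $\tau_0$. Their product has spectrum in an interval of length $4L\alpha<\Omega$. Multiply it by a Schwartz function with narrow spectrum around $\Omega/2$. We obtain a Schwartz function $F$, with compact spectrum in $(0,\Omega)$, that equals one at $\tau_0$ and vanishes at the other atoms.

By Wiener's division lemma, $F(\tau)=\int\phi(t)k(t-\tau)\,dt$ for some $\phi\in L^1$ with the same spectrum as $F$. In particular $\int\phi=0$, so
$$\nu(\{\tau_0\})=\int F\,d\nu=\int\phi f\,dt=0.$$
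This contradiction shows that $\nu=0$. ∎

The ambiguous signals in part (a) are uniform combs with spacing at least $T/L$. Imposing any minimum separation up to $T/L$ would therefore not lower the threshold.

## VI. Conclusions

For worst-case recovery of signed pulse streams, rejecting the zero frequency essentially doubles the firing rate of an IF-TEM. So does tolerating an unknown offset in a reset encoder, under the hypotheses of Theorems 3 and 4. The factor is exactly two for nonperiodic streams. For periodic streams at integer rates, the exact condition is $L<\Lambda(N)$, apart from 18 undecided pairs, and the least count is $4L-(8+o(1))L/\ln L$.

Our front ends for $N\le4L$ are nonlinear, and we give no noise bounds for them. We do not know whether a linear kernel can ever succeed with $N\le4L$.

## Appendix

### A. Proof of Lemma 1

Let $G=\mathbb Z_N$ and $X=S(V_L)$. Give $X$ a finite equivariant cell structure in which all fixed sets are subcomplexes. A vector is fixed by the subgroup of index $r$ exactly when its nonzero coordinates have indices divisible by $N/r$.

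*Case 1: $N>4L$.* Expand
$$\frac1{1+v_1\xi+\dots+v_L\xi^L}=\sum_{k\ge0}\eta_k(v)\,\xi^k.$$
Let $s_0(v)$ have coordinates $\eta_k(v)$ for $L<k<N/2$, and coordinate zero at $k=N/2$ if $N$ is even. This map is equivariant.

The $\eta_k$ satisfy a linear recurrence of order $L$. If $\eta_{L+1}=\dots=\eta_{2L}=0$, all later coefficients vanish too. The reciprocal is then a polynomial, which forces $v=0$. So $s_0$ does not vanish on $X$.

For arbitrary $N$, the same argument in the variable $\xi^{N/r}$ shows that
$$s_0\ne0\text{ on the part of }X\text{ fixed by the subgroup of index }r,\quad\text{if }4\lfloor Lr/N\rfloor<r.\tag{8}$$

*Case 2: $N=2q=4L-2$, where $q\equiv1\pmod4$ is a power of a prime $p$ and $q\ge9$.* Let $r$ be a proper divisor of $N$. Then $4\nmid r$ and
$$Lr/N=r/4+r/(2N).$$
The last term is less than $1/4$ unless $r=q$. In that case it equals $1/4$, and $r\equiv1\pmod 4$. Hence $\lfloor Lr/N\rfloor=\lfloor r/4\rfloor<r/4$ for every such $r$.

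By (8), $s_0/|s_0|$ maps the set $X_s$ of points with nontrivial stabilizer into $S(U)=S^d$, where $d=q-3\ge6$. The group acts freely outside $X_s$, and $\dim X=d+3$.

Since $S^d$ is $(d-1)$-connected, the map extends over the cells of dimension at most $d$. The obstruction to extending it over dimension $d+1$ is a class
$$o\in H_G^{d+1}(X,X_s;\pi_d(S^d)).$$
This class depends only on the map on $X_s$, and it is natural under equivariant maps of the target [19, Sec. II.3]. Reflection in the coordinate $k=N/2$ is equivariant, has degree $-1$, and leaves $s_0$ unchanged. Therefore $o=-o$.

The coordinate $k=N(p-1)/(2p)$ belongs to $U$, and $G$ acts on it by $p$th roots of unity. Multiplying its argument by $p+1$ defines an equivariant self-map $f$ of $S^d$ of even degree. Composition with $f$ therefore annihilates $o$.

The remaining cells give obstructions in $\pi_{d+1}(S^d)$ and $\pi_{d+2}(S^d)$. Both groups are stable and have order two, so $f$ induces zero on them. Composing with $f$ before each of these two steps extends the map to all of $X$.

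*Case 3: the remaining pairs.* Here $N\le4L$ and $L<\Lambda(N)$, so $4\nmid N$. Let $\iota=1$ for odd $N$ and $\iota=2$ for even $N$. For each odd prime $p\mid N$, let $q$ be the largest power of $p$ dividing $N$. Let $H_p$ be the subgroup of index $N'=\iota q$.

The $H_p$-fixed parts of $V_L$ and $U$ are the corresponding spaces for the pair $(N',L')$, where
$$L'=\lfloor LN'/N\rfloor<\iota\lceil q/4\rceil.$$
This inequality gives $N'>4L'$, unless $\iota=2$, $q\equiv1\pmod4$, and $N'=4L'-2$. In the latter situation $q\ne5$, because $(N,L)$ is not exceptional. Thus Case 1 or Case 2 supplies an equivariant map $X^{H_p}\to S(U^{H_p})$ whenever $X^{H_p}$ is nonempty.

The sets $X^{H_p}$ are pairwise disjoint. Indeed, a common point would be fixed by a subgroup of index at most two, which is impossible since $L<N/2$. We have therefore defined an equivariant map on their union.

Every remaining cell has a stabilizer $H$ whose index is divisible by two distinct odd primes $p,p'$. Since
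$$L<\frac Np\Big\lceil\frac p4\Big\rceil\le\frac{N(p-1)}{2p}<\frac N2,$$
the space $U^H$ has a complex coordinate on which $G$ acts by $p$th roots of unity. It has another one for $p'$.

On these two coordinates we use the map of Conner and Floyd [13]. Choose integers $a,a'$ with $1+pa+p'a'=0$. For $0\le\rho\le\pi/2$, define a self-map of $S^3$ by
$$(e^{j\alpha}\cos\rho,\ e^{j\alpha'}\sin\rho)\mapsto(e^{jn\alpha}|\cos3\rho|,\ e^{jn'\alpha'}|\sin3\rho|).$$
Here $(n,n')$ equals $(1+pa,1)$, $(1,1)$, and $(1,1+p'a')$ on the three successive thirds of $[0,\pi/2]$. Each exponent changes only where its coordinate vanishes, so the map is continuous. It is equivariant, and its degree is
$$(1+pa)-1+(1+p'a')=0.$$

Extend it homogeneously to $\mathbb C^2$, and by the identity on the other coordinates. This gives an equivariant self-map $f$ of $S(U)$. Its restriction to $S(U^H)$ has degree zero and is therefore null-homotopic.

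Now add the remaining orbits of cells one at a time, in order of dimension. A vertex may be sent to any point of $S(U^H)$. Before adding a higher cell, compose the map built so far with the corresponding $f$. The boundary map of the cell becomes null-homotopic in $S(U^H)$. It therefore extends over the cell, and by equivariance over its orbit. After finitely many steps, the map is defined on $X$. ∎

### B. Proof of Theorem 2

Put $\varepsilon=4L/N-1$. The condition $L<\Lambda(N)$ says that every prime power $q\ge3$ dividing $N$ satisfies
$$\varepsilon q<3,\ 1,\ \text{or }0,\qquad\text{according as }q\equiv1,\ 3,\ \text{or }0\pmod4.\tag{9}$$
We use the prime number theorem modulo four. In either odd residue class, the sum of $\ln p$ over the prime powers $p^i\le x$ in that class is $(1/2+o(1))x$. The same holds for the sum over primes.

*Lower bound.* Suppose that recovery is possible with $N<4L$. By Theorem 1(a), (9) holds and $N>2L$. Since $\ln N=\sum_{p^i\mid N}\ln p$, we must have $\varepsilon\to0$ as $L\to\infty$, and
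$$\ln L\le\ln N\le\ln2+\Big(\frac12+o(1)\Big)\Big(\frac3\varepsilon+\frac1\varepsilon\Big).$$
Thus $\varepsilon\le(2+o(1))/\ln L$, and $4L-N=\varepsilon N\le(8+o(1))L/\ln L$.

*Upper bound.* Fix $\eta>0$, and put
$$z=\tfrac12(1+\eta)\ln L,\qquad X=\frac{4L}{1+1/z}.$$
We construct an odd $N$ slightly above $X$ that satisfies (9).

Consider the primes in $(z^{0.96},z]$, together with the primes congruent to $1$ modulo $4$ in $(z,3z]$. Their product is $e^{(2+o(1))z}$, which exceeds $X$. Multiply them one at a time, and stop at the first partial product $P$ for which $Y=X/P<3z^{3.8}$. Then $Y\ge z^{2.8}$.

By Bertrand's postulate, there are primes $r_1\in(2Y^{1/4},4Y^{1/4}]$ and $r_2\in(4Y^{1/4},8Y^{1/4}]$. Both are less than $z^{0.96}$ for large $L$. With $Z=Y/(r_1r_2)$, we have
$$Y^{1/4}/6\le\sqrt Z\le Y^{1/4}/2.$$

Let $u$ be the least even integer with $u\ge\sqrt Z+1$. Then $u\le u^2-Z\le6u$. Let $w$ be the largest integer below $\sqrt{u^2-Z}$ that is coprime to $u$. By inclusion–exclusion, consecutive integers coprime to $u$ differ by at most $u^{o(1)}$. Hence $w>0$ and
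$$0<u^2-w^2-Z\le u^{1/2+o(1)}.$$
The integers $u-w$ and $u+w$ are odd, coprime, and less than $r_1$. Set
$$N=P\,r_1r_2\,(u-w)(u+w).$$
Since $u\ge z^{0.7}/6$,
$$X<N\le X\big(1+u^{-3/2+o(1)}\big)=X\big(1+o(1/z)\big).$$

In particular $\varepsilon<1/z$. Each prime power dividing $N$ is either at most $z$, or is a prime congruent to $1$ modulo $4$ and at most $3z$. So (9) holds. As $N$ is odd, the pair is not exceptional, and Theorem 1(b) applies. Finally,
$$4L-N=(4+o(1))\frac Lz=\frac{8+o(1)}{1+\eta}\cdot\frac L{\ln L}.$$
Letting $\eta\to0$ completes the proof. ∎

### C. Proof of Lemma 2

Let $q$ be a power of the prime $p$, and let $G=\mathbb Z_q$. Its representation ring is $R(G)=\mathbb Z[\xi]/(\xi^q-1)$.

We use the equivariant Thom isomorphism [20] in the following form. For a complex representation $A$, the reduced $K$-group $\tilde K_G(A^+)$ is free over $R(G)$ on a Bott class $u_A$. These classes are compatible with restriction to subgroups. If $A=A'\oplus A''$, then $u_A$ restricts on $A'^+$ to $e(A'')u_{A'}$, where
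$$e\Big(\bigoplus_i\chi^{k_i}\Big)=\prod_i(1-\xi^{k_i}).$$

Suppose that a map as in the lemma exists. Taking its smash product with the identity of $C^+$ replaces $C$ by $C\oplus C$. We may therefore assume that $C$ is complex.

We have $2m<q\le4m$. Hence $V_{2m}$ has no nonzero fixed vector, and it contains $W_q$ as a proper real subrepresentation. Composing with this inclusion gives an equivariant map
$$f:A^+\to B^+,\qquad A=V_m\oplus V_m\oplus C,\quad B=V_{2m}\oplus C.$$
The two spheres have equal dimension, and $f$ is not onto. So $\deg f=0$.

Write $f^*u_B=z(\xi)u_A$ with $z\in\mathbb Z[\xi]$. Forgetting the group action gives
$$z(1)=\deg f=0.\tag{10}$$

For $r\mid q$, let $H$ be the subgroup of order $r$, and put $\zeta_r=e^{2\pi j/r}$. Let $A_H$ and $B_H$ be the orthogonal complements of the fixed spaces $A^H$ and $B^H$. Restricting to the $H$-fixed spheres gives
$$z\,e(A_H)\,u_{A^H}=e(B_H)\,(f^H)^*u_{B^H}\quad\text{in }\tilde K_H\big((A^H)^+\big).\tag{11}$$
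Both $e(A_H)$ and $e(B_H)$ are nonzero at $\xi=\zeta_r$. Moreover,
$$\dim_{\mathbb C}B^H-\dim_{\mathbb C}A^H=d_r,\qquad\text{where }d_r:=\lfloor2m/r\rfloor-2\lfloor m/r\rfloor\in\{0,1\}.$$

If $d_r=1$, then $f^H$ maps a sphere into a sphere of higher dimension, both with trivial $H$-action. It is null-homotopic, so (11) gives
$$z(\zeta_r)=0.\tag{12}$$
If $r=q$, then $f^H$ has degree one. The factors coming from $C$ cancel in (11), and we obtain
$$z(\zeta_q)=Q(\zeta_q),\qquad Q(\xi)=\frac{\prod_{k=1}^{2m}(1-\xi^k)}{\prod_{k=1}^m(1-\xi^k)^2}=\prod_{r=2}^{2m}\Phi_r(\xi)^{d_r}.\tag{13}$$
Here $\Phi_r$ is the $r$th cyclotomic polynomial, and $d_r$ is given by the same formula for every $r$.

Factor $Q=Q_1Q_2$, where $Q_1$ collects the factors with $r\mid q$. Since $2m<q$, no factor of $Q_2$ is indexed by a power of $p$. For $r\ge2$, the prime $p$ divides $\Phi_r(1)$ only when $r$ is a power of $p$. Therefore $p\nmid Q_2(1)$.

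The irreducible factors of $Q_1$ are monic and distinct. By (12), $z=Q_1z_1$ for some $z_1\in\mathbb Z[\xi]$. Since $Q_1(\zeta_q)\ne0$, (13) shows that $\Phi_q$ divides $z_1-Q_2$. Evaluating at one and using $\Phi_q(1)=p$, we get
$$z_1(1)\equiv Q_2(1)\not\equiv0\pmod p.$$
Finally, $Q_1(1)$ is a power of $p$. Hence $z(1)=Q_1(1)z_1(1)\ne0$, which contradicts (10). ∎
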